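# How Much Training Data a Closed Loop Needs: A Converse to the ρ-Gap Condition for Lipschitz Model Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data for learning-based control can be assessed by comparing its local density with the density that a Lyapunov function requires. This test is only sufficient, and it might ask for far more data than the control task needs. This paper bounds the excess. We consider time-invariant closed loops in canonical form whose nominal dynamics has a bounded, Lipschitz Jacobian. The model error is Lipschitz and bounded through the $M$-fill distance. The task is to leave a compact set without making a forbidden transition, as in ultimate boundedness. If some data set of size $N$ guarantees the task with a fixed margin, then there is a Lyapunov function for which sampling wherever the ρ-gap is nonnegative certifies the task after at most $C(N+J)$ samples. Here $J$ is an explicit term that cannot be omitted, and $C$ depends only on the dimensions, the regularity constants and the margin. This yields a variational formula for the required amount of data. The proof rests on a quantitative closing lemma for perturbations that are compatible with the data.

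## I. INTRODUCTION

A controller built on a learned model inherits the gaps in its training data. Performance guarantees for such controllers are usually obtained in two steps. The data is first converted into a pointwise bound on the model error, e.g., with Gaussian processes (GPs) [2]. A Lyapunov function is then shown to decrease for all errors within the bound.

Lederer, Capone, Umlauft and Hirche [1] turned this argument into a measure of data quality. Their ρ-gap compares the distance to the $M$ nearest samples with the distance that the Lyapunov condition tolerates, and they propose to add samples where the gap is large. The measure was extended to more general systems in [3], and a related density measure gives vanishing tracking errors in [4]. For Lipschitz systems, a function that strictly decreases on a compact set can always be verified from sufficiently dense samples, and local refinement saves many of them in practice [5].

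These results describe what a certificate needs, which could be much more than what the closed loop needs. The true model error is a single Lipschitz function of the state, whereas the Lyapunov test also protects against errors that change arbitrarily in time. For linear systems, data informativity provides necessary and sufficient conditions [6]. For nonlinear systems, the recent lower bounds [7], [8] are worst-case statements over families of systems, and they concern violations of a decrease condition and reachable set estimation, respectively. They do not determine the number of samples that a given closed loop requires. An instance-wise answer of this kind is known for certified Lipschitz optimization [9].

The main contribution of this paper is such an answer for control. Let $N^*$ be the size of the smallest data set that guarantees a task, and let $N^\rho$ be the size of the smallest one that passes the ρ-gap test for some Lyapunov function. We prove
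$$N^*\le N^\rho\le C\,I,\qquad J\le I\le C\,(N^*_\kappa+J).$$
Here $I$ is the integral of the required data density, minimized over Lyapunov functions, and $N_\kappa^*$ refers to the task with a margin $\kappa$. The term $J$ depends on the dynamics only through the nominal speed. The result holds for time-invariant closed loops with bounded, Lipschitz Jacobian, Lipschitz model errors, and tasks in which solutions must leave a compact set. For noise-free data, $N^*$ is a lower bound for every method. For noisy data, it is a lower bound for the methods that rely only on the pointwise error bound and the Lipschitz constant.

The constant $C$ is independent of the stability margin, the settling time and the geometry of the data. The Lipschitz constant of the model error is the same on both sides and may be arbitrarily small. This is the main difficulty, since a failed Lyapunov test must be turned into a failing plant by a perturbation much weaker than the dynamics.

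Problems of this type go back to Pugh's closing lemma [10] and its qualitative extension to pseudo-orbits [11]. We need a version with uniform constants, in which the perturbation enters only through the input channel and respects the data. We follow Pugh in selecting an isolated pair of returns and spreading the correction over a long time. His linear algebra is replaced by the isotropic scaling of Tyler [12] and Forster [13].

Section II states the problem, and Section III measures data density along the nominal flow. The closing lemma is proved in Section IV and the main result in Section V. Section VI gives two examples, and Section VII concludes.

## II. PROBLEM STATEMENT

We consider a system in the canonical form
$$\dot x_1=x_2,\quad\ldots,\quad \dot x_n=f(x)+g(x)u,$$
with $x_i,u\in\mathbb R^m$ and state $x\in\mathbb R^d$, $d=nm$. The case $m=1$ is that of [1], while $n=1$ allows arbitrary vector fields. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

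With learned models $\mu_f,\mu_g$ and a time-invariant control law $u=\pi(x)$, the closed loop is
$$\dot x=F(x)+B\delta(x),\qquad F(x)=(x_2,\ldots,x_n,\psi(x)),\tag{1}$$
where $B=[0\ \cdots\ 0\ \ I_m]^T$, $\psi=\mu_f+\mu_g\pi$, and $\delta=f-\mu_f+(g-\mu_g)\pi$ is the model error. Under feedback linearization the designer chooses $\psi$, so we regard the nominal dynamics $F$ as given.

**Assumption 1.** For some $\Lambda\ge1$ and all $x,y\in\mathbb R^d$, we have $\|DF(x)\|\le\Lambda$ and $\|DF(x)-DF(y)\|\le\Lambda|x-y|$.

A data set is a list of $N\ge1$ states, possibly repeated, at which $\dot x_n$ is measured under the input $\pi(x)$. The $M$-fill distance $\phi_M(x)$ is the distance from $x$ to its $M$-th nearest sample [1]. For a fixed noise parameter $\omega\ge0$, we define the 1-Lipschitz function
$$\sigma(x)=\min_{1\le M\le N}\Big\{\phi_M(x)+\frac{\omega}{\sqrt M}\Big\}.\tag{2}$$

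**Assumption 2.** For some $L>0$, the model error belongs to
$$\mathcal E(\sigma)=\{\delta:\mathbb R^d\to\mathbb R^m:\ \delta\text{ is $L$-Lipschitz and }|\delta|\le L\sigma\}.$$

For $\omega=0$, this class consists of exactly the $L$-Lipschitz errors that vanish at the samples. No method can exclude any of them. For $\omega>0$, (2) has the form of the GP bound in [1], which gives $\sigma_f\le s_f\phi_M/l_f+s_{\mathrm{on}}/\sqrt M$ when $g$ is known. Methods that bypass a pointwise bound by averaging noise along trajectories, as in [14], are outside our comparison.

**Definition 1.** A *task* $(K,P,Q)$ consists of a nonempty compact set $K\subset\mathbb R^d$ and compact, possibly empty sets $P,Q\subset K$. System (1) *solves* the task if no solution stays in $K$ for all $t\ge0$ and no solution runs from $P$ to $Q$ inside $K$. A data set is *informative* if (1) solves the task for every $\delta\in\mathcal E(\sigma)$.

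For example, let $K=\{r\le|x|\le R\}$, $P=\{|x|=r\}$ and $Q=\{|x|=b\}$ with $r<b\le R$. If the task is solved, every solution that remains in the ball of radius $R$ enters the ball of radius $r$, and obeys the ultimate bound $b$ from then on.

**Definition 2.** A *Lyapunov function* for the task is a $C^1$ function $V$ with $\nabla V\cdot F<0$ on $K$ and $V(x)<V(y)$ for all $x\in P$, $y\in Q$. Its *required fill distance* and *ρ-gap* on $K$ are
$$\bar\phi_V=\frac{-\nabla V\cdot F}{L\,|B^T\nabla V|}\in(0,\infty],\qquad \rho_V=\sigma-\bar\phi_V .$$

This is the gap of [1], transcribed to the bound (2). If $\rho_V<0$ on $K$, then $V$ decreases at a uniform rate in $K$ for all $\delta\in\mathcal E(\sigma)$, so the data set is informative. The *ρ-gap rule* starts without data, where $\sigma=\infty$, and adds a sample at any $x\in K$ with $\rho_V(x)\ge0$ until no such point remains.

**Assumption 3.** $F$ has no zero in $K$.

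Without this assumption no data set is informative. We fix a margin $0<\kappa\le1/(2\Lambda)$ and put
$$v(x)=\min\{|F(x)|,1\},\qquad U^\kappa=\bigcup_{x\in U}\{y:|y-x|\le\kappa v(x)\}$$
for sets $U\subset\mathbb R^d$. Note that $v>0$ on $K^\kappa$.

Let $N^*$ and $N_\kappa^*$ be the smallest sizes of informative data sets for $(K,P,Q)$ and $(K^\kappa,P^\kappa,Q^\kappa)$, respectively. Let $N^\rho$ be the smallest size of a data set with $\rho_V<0$ on $K$ for some $V$. Infima over empty sets are infinite. Clearly $N^*\le N^\rho$, and our problem is to reverse this inequality.

## III. DATA DENSITY ALONG THE NOMINAL FLOW

Let $\Phi_t$ be the flow of $F$. By Assumption 1, $\Phi_t$ is $e^{\Lambda|t|}$-Lipschitz and $v(\Phi_tx)\le e^{\Lambda|t|}v(x)$. Moreover, $D\Phi_t$ is Lipschitz with a constant depending only on $\Lambda$ and a bound on $|t|$.

Let $g_n$ be the infimum of $\int_E s(1-s)(\sum_{j<n}c_js^j)^2ds$ over unit vectors $c\in\mathbb R^n$ and sets $E\subset[0,1]$ with $|E|\ge1/4$. The infimum over $E$ is positive and continuous in $c$, so $g_n>0$. We fix the time step
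$$\tau=\Lambda^{-1}\min\{1/100,\ g_n/(8n)\}.$$
For $|s|,|t|\le2\tau$, the map $\Phi_t$ is 2-Lipschitz and $|F(\Phi_tx)-F(x)|\le|F(x)|/2$. Hence
$$\tfrac12|F(x)||t-s|\le|\Phi_tx-\Phi_sx|\le2|F(x)||t-s|.\tag{3}$$

A solution may cross a hole in the data too quickly for the model error to have much effect. The following quantity therefore records only uncertainty that persists along the flow.

**Definition 3.** Let $h_0(x)$ be the largest $r\in[0,v(x)]$ such that $\sigma(\Phi_tx)\ge r$ on a set of times $t\in[0,\tau]$ of measure at least $\tau/4$. The *flow fill distance* with horizon $T$ is
$$h_T(x)=\min_{|t|\le T}h_0(\Phi_tx).$$

The function $h_0$ is the minimum of $v$ and a 2-Lipschitz quantile, so $h_T$ is $2\Lambda e^{\Lambda T}$-Lipschitz. It is positive wherever $F\ne0$, by (3) and because $\sigma$ has finitely many zeros. The definition also gives
$$h_{T+T'}(\Phi_tx)\le h_T(x)\qquad\text{for }|t|\le T'.\tag{4}$$

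The number of samples per unit volume needed to reach $\sigma\le r$ is of order
$$\Psi(r)=r^{-d}\,(1+\omega^2/r^2).$$
Although $h_T$ can be much smaller than $\sigma$, the next lemma shows that it is not much more expensive.

**Lemma 1.** For every data set of size $N$ and every measurable $U\subset\{F\neq0\}$,
$$\int_U\Psi(h_T)\,dx\le C\Big(N+\int_U\Psi(v)\,dx\Big),$$
where $C$ depends only on $n,m,\Lambda,T$.

*Proof.* Put $c_0=\tau e^{-\Lambda T}/32$ and $X_r=\{x:h_T(x)<r\le c_0v(x)\}$. Let $Y_r$ be the set of points with $\sigma<r$ that lie within $r$ of a sample having another sample at a distance in $[2r,18r]$.

If $x\in X_r$, then some $y=\Phi_sx$ with $|s|\le T$ satisfies $h_0(y)<r\le\tau v(y)/32$. Therefore $Z=\{t\in[0,\tau]:\sigma(\Phi_ty)<r\}$ has measure at least $3\tau/4$. Since $\theta=8r/|F(y)|\le\tau/4$, we have $|Z\cap(Z-\theta)|\ge\tau/4$. For $t$ in this intersection, $\Phi_ty$ and $\Phi_{t+\theta}y$ are each within $r$ of a sample, and their distance lies in $[4r,16r]$ by (3). Thus $\Phi_ty\in Y_r$, and
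$$\int_{-T}^{T+\tau}\mathbf 1_{Y_r}(\Phi_tx)\,dt\ge\tau/4 .$$
Integrating over $x$ and bounding the Jacobian of the flow gives $|X_r|\le C|Y_r|$. For $k\in\{d,d+2\}$, the layer-cake formula yields
$$\int_Uh_T^{-k}dx\le c_0^{-k}\int_Uv^{-k}dx+C\int_0^\infty|Y_r|\,r^{-k-1}dr.\tag{5}$$

For $k=d$, order the distinct samples so that each is farthest from its predecessors [15]. Let $r_i$ be the distance of the $i$-th sample from its predecessors, with $r_1=\infty$. Every sample is within $r/2$ of a representative with $r_i>r/2$. Two samples at a distance in $[2r,18r]$ have representatives at a distance in $[r,19r]$, and the later representative satisfies $r/2<r_i\le19r$. Hence $Y_r$ is covered by the balls of radius $20r$ around such samples. Each sample contributes only for $r_i/19\le r<2r_i$, so the last integral in (5) is at most $CN$.

For $k=d+2$ and $\omega>0$, call a dyadic cube of side $r$ *heavy* if it contains at least $3^{-d}\omega^2/r^2$ samples. If $\sigma(x)<r$, the ball of radius $r$ around $x$ contains more than $\omega^2/r^2$ samples. For dyadic $r$, it therefore meets a heavy cube of side $r$. Consequently,
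$$\omega^2\int_0^\infty|Y_r|\,r^{-d-3}dr\le C\sum_{\text{heavy cubes}}\frac{\omega^2}{\text{side}^2}.$$
The sides of heavy cubes are bounded below, so each heavy cube contains a minimal one. The minimal ones are disjoint, and their terms sum to at most $3^dN$. Including all their ancestors multiplies this sum by at most $4/3$. ∎

Conversely, any Lipschitz accuracy profile can be reached at the cost predicted by $\Psi$.

**Lemma 2.** Let $h:K^\kappa\to(0,\infty)$ be 1-Lipschitz with $h\le v$. Suppose samples $x^{(i)}\in K$ are added one at a time, each satisfying $\sigma(x^{(i)})\ge h(x^{(i)})$ just before it is added. Then their number is at most $C\int_{K^\kappa}\Psi(h)\,dx$, where $C$ depends only on $d,\kappa$.

*Proof.* Write $r_i=h(x^{(i)})$. By (2), at most $4\omega^2/r_i^2$ earlier samples are closer than $r_i/2$ to $x^{(i)}$. Let $U_i\subset K^\kappa$ be the ball of radius $\kappa r_i/8$ around $x^{(i)}$. If $y\in U_i$, then $\frac89h(y)\le r_i\le\frac87h(y)$ and $|y-x^{(i)}|\le h(y)/7$. Considering the last ball that contains $y$ shows that at most $1+6\omega^2/h(y)^2$ balls contain $y$. Thus $\sum_i\mathbf 1_{U_i}/|U_i|\le C\Psi(h)$, and integration proves the claim. ∎

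## IV. A CLOSING LEMMA FOR MODEL ERRORS

In this section and in Section V-A, $\sigma$ may be any nonnegative 1-Lipschitz function with finitely many zeros.

### A. Realization of Isolated Paths

We first show that the state can be steered in all directions by acting only where the data leaves room.

**Lemma 3.** There is $C_0=C_0(n,\Lambda)$ with the following property. If $F(y)\ne0$ and $|\xi|\le h_0(y)/C_0$, then there is a Lipschitz $w:[0,\tau]\to\mathbb R^m$ with $w(0)=w(\tau)=0$ such that the solution of $\dot x=F(x)+Bw$, $x(0)=y$, satisfies $x(\tau)=\Phi_\tau y+\xi$ and
$$|x(t)-\Phi_ty|\le C_0|\xi|,\qquad |w(t)|\le C_0|\xi|\min\Big\{1,\frac{\sigma(x(t))}{h_0(y)}\Big\},\qquad|\dot w|\le C_0|\xi|\frac{|F(y)|}{h_0(y)}.$$

*Proof.* Put $r=h_0(y)$, $b_j(t)=(1-t/\tau)^j$ for $0\le j<n$, and
$$\chi(t)=\frac t\tau\Big(1-\frac t\tau\Big)\min\big\{1,\,(2\sigma(\Phi_ty)/r-1)_+\big\}.$$
The minimum equals one on a set of measure at least $\tau/4$. Hence the matrix $G_{ij}=\tau^{-1}\int_0^\tau\chi b_ib_j\,dt$ satisfies $G\succeq g_nI_n$. We use the input $w=\chi\sum_jb_jc_j$ with $c=(c_0,\ldots,c_{n-1})\in(\mathbb R^m)^n$.

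Let $e=x-\Phi_ty$ and $a=\dot e_n$. The canonical form gives
$$e_{n-j}(t)=\int_0^t\frac{(t-s)^j}{j!}a(s)\,ds,$$
so $|e|\le2\tau\|a\|_\infty$. Since $|a-w|\le\Lambda|e|$, we get $\|a\|_\infty\le2\|w\|_\infty\le2\sqrt n|c|$ and $\|a-w\|_\infty\le4\Lambda\tau\sqrt n|c|$.

The condition $e(\tau)=\xi$ reads $\tau^{-1}\int_0^\tau b_ja\,dt=\xi_j'$ for all $j$, where $\xi_j'=j!\,\tau^{-j-1}\xi_{n-j}$. Its left side is $Gc+R(c)$, where $G$ acts blockwise, $R$ is continuous, and $|R(c)|\le4n\Lambda\tau|c|\le g_n|c|/2$. By Brouwer's theorem, $c\mapsto G^{-1}(\xi'-R(c))$ has a fixed point with $|c|\le2|\xi'|/g_n$. For this choice, $|w|+|e|\le C|\xi|$.

Wherever $w(t)\ne0$ we have $\sigma(\Phi_ty)\ge r/2$, and thus $\sigma(x(t))\ge r/4$ if $C_0$ is large. Finally, $|\dot\chi|\le1/\tau+|F(y)|/r$ and $r\le|F(y)|$, which gives the bound on $\dot w$. ∎

A *path* $\gamma$ is a right-continuous curve that is absolutely continuous apart from finitely many jumps. Its time domain is a compact interval or a circle $\mathbb R/p\mathbb Z$. In the latter case the path is *closed*, and time distances are measured on the circle. The *defect* on a set of times is the integral of $|\dot\gamma-F(\gamma)|$ over this set plus the sizes of the jumps in it. We write $D(t)$ for the defect on the times within distance $2\tau$ of $t$.

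**Definition 4.** A path in $\{F\ne0\}$ is *α-isolated* if, for all $t$ and all $s$ at time distance at least $\tau$ from $t$,
$$D(t)\le\alpha\,|\gamma(t)-\gamma(s)|,$$
and if $D(t)\le\alpha\,h_0(\gamma(t))$ for all $t$.

**Lemma 4.** There is $\alpha=\alpha(n,\Lambda,L,\kappa)\in(0,1)$ with the following property. For every α-isolated path $\gamma$ of duration at least $\tau$, there are $\delta\in\mathcal E(\sigma)$ and a solution $x$ of (1) on the same time domain with $|x(t)-\gamma(t)|\le\kappa v(\gamma(t))/4$ for all $t$.

*Proof.* In this proof $C$ depends only on $n,\Lambda$, and $\alpha$ is taken sufficiently small. Partition the time domain into intervals $[t_i,t_{i+1}]$ with lengths in $[\tau,2\tau]$. Let $y_i=\gamma(t_i)$, and let $D_i$ be the defect on $(t_i,t_{i+1}]$. For $t\in[t_i,t_{i+1}]$ we have $D_i\le D(t)$, and Gronwall's inequality gives $|\gamma(t)-\Phi_{t-t_i}y_i|\le2D_i$.

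On $[t_i,t_i+\tau]$, apply Lemma 3 with $\xi=\Phi_{t_i+\tau-t_{i+1}}y_{i+1}-\Phi_\tau y_i$. This is possible because $|\xi|\le4D_i\le4\alpha h_0(y_i)$. Set $w=0$ on the rest of the interval. We obtain a continuous input $w$ and a solution of $\dot x=F(x)+Bw$ with $x(t_i)=y_i$ for all $i$. On the $i$-th interval we have $|F(x)|\ge|F(y_i)|/2$, so
$$|x-\gamma|+|w|\le CD,\qquad|w|\le C\alpha\,\sigma(x),\qquad|w|+|\dot w|\le C\alpha|F(x)|.\tag{6}$$
The first bound gives the claimed distance to $\gamma$.

We next show that $w(t)$ is a Lipschitz function of $x(t)$. If $s,t$ have time distance at least $\tau$, then (6) and isolation give
$$|x(t)-x(s)|\ge\tfrac12|\gamma(t)-\gamma(s)|,\qquad|w(t)-w(s)|\le C\alpha|\gamma(t)-\gamma(s)|.$$
Otherwise, choose representatives with $|t-s|\le\tau$. Between these times, (6) and Gronwall's inequality give $|F(x)|\le2|F(x(s))|$ and $|\dot x-F(x(s))|\le|F(x(s))|/2$. Hence
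$$|x(t)-x(s)|\ge\tfrac12|F(x(s))||t-s|,\qquad|w(t)-w(s)|\le C\alpha|F(x(s))||t-s|.$$
For small $\alpha$, the map $x(t)\mapsto w(t)$ is therefore well defined, $L/2$-Lipschitz and bounded by $L\sigma/2$.

By Kirszbraun's theorem [16], a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^m$ extends to $\mathbb R^d$ with the same constant. Let $\delta(y)$ be the projection of the extension at $y$ onto the centered ball of radius $L\sigma(y)/2$. This projection is 1-Lipschitz in the point and in the radius. Thus $\delta\in\mathcal E(\sigma)$ and $\delta(x(t))=w(t)$. ∎

### B. Closing of Near Returns

We fix $\alpha$ as in Lemma 4 and put
$$T=16d/\alpha,\qquad H=h_{2T}.$$
An *ε-solution* is an absolutely continuous curve $\gamma:[a,b]\to K$ with $|\dot\gamma-F(\gamma)|\le\varepsilon h_{4T}(\gamma)$ almost everywhere.

To close a near return, we must move one strand onto another without disturbing neighboring strands, while the flow distorts all distances. The next lemma provides a norm in which every direction is easy to move in for an equal share of the time. It is a matrix version of the scaling in [12], [13].

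**Lemma 5.** Let $A_\theta$, $\theta\in[0,T]$, be a continuous family of invertible $d\times d$ matrices with $\|A_\theta^{\pm1}\|\le k$. There is a matrix $S$ with $\|S\|=1$ and $\|S^{-1}\|\le k^2$ such that
$$\int_0^T\Pi_\theta\,d\theta=\frac TdI_d,\qquad\text{where }\ \Pi_\theta=\frac{SA_\theta A_\theta^TS^T}{\|SA_\theta\|_F^2}.$$

*Proof.* Since $\|SA_\theta\|_F\ge\|S\|_F/k$, the function $\int_0^T\log\|SA_\theta\|_F^2\,d\theta$ attains its minimum on $\{\det S=1\}$. Differentiating along $e^{sX}S$ shows that $\operatorname{tr}(X\int\Pi_\theta\,d\theta)=0$ for all traceless $X$. The integral is thus a multiple of the identity, and its trace is $T$. It follows that $(S^TS)^{-1}$ is a positive combination of the matrices $A_\theta A_\theta^T$, so its condition number is at most $k^4$. Rescaling $S$ does not change $\Pi_\theta$. ∎

**Theorem 1.** Under Assumptions 1 and 3, there are $\eta,\varepsilon>0$, depending only on $n,m,\Lambda,L,\kappa$, with the following property. Suppose an ε-solution satisfies $|\gamma(s)-\gamma(t)|\le\eta H(\gamma(s))$ for some $s,t$ with $|s-t|\ge\tau$. Then (1) has a periodic solution in $K^\kappa$ for some $\delta\in\mathcal E(\sigma)$.

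*Proof.* Since $(K^{\kappa/4})^{\kappa/4}\subset K^\kappa$, it suffices by Lemma 4 to find an α-isolated closed path of duration at least $\tau$ in $K^{\kappa/4}$. Put $\beta=\alpha^{1+2T/\tau}$. We choose $\eta$ sufficiently small, and then $\varepsilon\le\alpha\eta$ sufficiently small relative to $\eta$. Constants $C$ depend only on $n,m,\Lambda,T$.

*Step 1: a shortest return.* Let $u$ and $u+\theta$ be in the time domain, with $|\theta|\le2T$. By (4) and Lipschitz continuity,
$$h_{4T}(\gamma(u+\theta))\le H(\gamma(u))+C|\gamma(u+\theta)-\Phi_\theta\gamma(u)|.$$
Gronwall's inequality then gives
$$|\gamma(u+\theta)-\Phi_\theta\gamma(u)|\le C\varepsilon H(\gamma(u)),\qquad h_{4T}(\gamma(u+\theta))\le2H(\gamma(u)).\tag{7}$$
Since $H(\gamma(u))\le v(\Phi_\theta\gamma(u))$, it also follows that
$$H(\gamma(u))\le2v(\gamma(u+\theta)).\tag{8}$$

Call $(s,t)$ a *return* if $t-s\ge\tau$ and $|\gamma(s)-\gamma(t)|\le\eta\max\{H(\gamma(s)),H(\gamma(t))\}$. As $H$ is Lipschitz, a return satisfies $|\gamma(s)-\gamma(t)|\le2\eta H(\gamma(s))$. By (3), (7) and $H\le|F|$, no return has $t-s=\tau$.

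Restrict $\gamma$ to a return $[a,b]$ of minimal duration. By minimality, and by continuity for the pair $(a,b)$ itself,
$$|\gamma(s)-\gamma(t)|\ge\eta H(\gamma(s))\qquad\text{for all }s,t\in[a,b]\text{ with }|s-t|\ge\tau.\tag{9}$$
Write $z=\gamma(a)$ and $H_z=H(z)\le1$.

*Step 2: short loops.* Suppose that $|\Phi_pz-z|\le\beta H_z$ for some $\tau\le p\le\min\{2T,b-a\}$. Start with $[s,t]=[0,p]$. As long as possible, replace $[s,t]$ by a subinterval $[s',t']$ with
$$\tau\le t'-s'\le t-s-\tau,\qquad|\Phi_{s'}z-\Phi_{t'}z|<|\Phi_sz-\Phi_tz|/\alpha .$$
There are at most $2T/\tau$ replacements, so the final gap $|\Phi_sz-\Phi_tz|$ is at most $\alpha H_z$.

The closed path $\theta\mapsto\Phi_\theta z$, $\theta\in[s,t)$, has this gap as its only defect. It is α-isolated because no further replacement is possible and $H_z\le h_0(\Phi_\theta z)$. It lies in $K^{\kappa/4}$ by (7) and (8). We may therefore assume from now on that
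$$|\Phi_pz-z|>\beta H_z\qquad\text{for all }\tau\le p\le\min\{2T,b-a\}.\tag{10}$$

*Step 3: selection of a pair.* Apply Lemma 5 to $A_\theta=D\Phi_\theta(z)^{-1}$. Put $|x|_S=|Sx|$ and $\nu_\theta=\|SA_\theta\|_F$. Then $|x|/C\le|x|_S\le|x|$, and for $|\theta|,|\theta'|\le2T$,
$$1/C\le\nu_\theta\le C,\qquad\nu_{\theta'}\le e^{\Lambda|\theta-\theta'|}\nu_\theta.$$

Start with $(s,t)=(a,b)$, and let $\ell=|\gamma(s)-\gamma(t)|_S$. Suppose some $\gamma(u)$ with $u\in[s+\tau,t-\tau]$ has $S$-distance less than $3\ell/4$ from the midpoint of $\gamma(s)$ and $\gamma(t)$. By the parallelogram law, it has $S$-distance less than $0.91\,\ell$ from one of these two points. Replace $(s,t)$ by the corresponding pair $(s,u)$ or $(u,t)$, and repeat. The process ends because each step shortens the interval by at least $\tau$.

Shift time so that the final pair is $(0,p)$, and let $\ell$ be its $S$-distance. Let $\mathcal B$ be the closed $S$-ball with diameter $[\gamma(0),\gamma(p)]$. The distances decrease geometrically from at most $2\eta H_z$, so $\mathcal B$ lies within $C\eta H_z$ of $z$. In particular, $H_z/2\le H\le2H_z$ on $\mathcal B$. By (9) and the stopping rule,
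$$\eta H_z/C\le\ell\le2\eta H_z,\qquad\operatorname{dist}_S(\gamma(u),\mathcal B)\ge\ell/4\quad\text{for }u\in[\tau,p-\tau].\tag{11}$$
If $p\le2T$, then (7) gives $|\Phi_pz-z|\le C\eta H_z$, contrary to (10). Hence $p>2T$, and (10) holds for all times in $[\tau,2T]$.

*Step 4: the closed path.* Put $\xi=S(\gamma(0)-\gamma(p))$ and
$$y(\theta)=\gamma(p)+S^{-1}\Big(\frac dT\int_0^\theta\Pi_s\,ds\Big)\xi,\qquad0\le\theta\le T.$$
Then $y(0)=\gamma(p)$ and $y(T)=\gamma(0)$. The matrix in parentheses lies between $0$ and $I_d$, so it differs from $I_d/2$ by at most $1/2$ in norm. Thus $y(\theta)\in\mathcal B$. Extend $y$ constantly outside $[0,T]$, and define a closed path on $\mathbb R/p\mathbb Z$ by
$$\tilde\gamma(\theta)=\Phi_\theta y(\theta)\ \text{ on }[0,T),\qquad\tilde\gamma(\theta)=\gamma(\theta)\ \text{ on }[T,p].$$

Consider the arcs $W=[-2\tau,T+2\tau]$ and $W'=[-3\tau,T+3\tau]$ of the circle. By (7),
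$$|\tilde\gamma(\theta)-\Phi_\theta y(\theta)|\le C\varepsilon H_z,\qquad|\tilde\gamma(\theta)-\Phi_\theta z|\le C\eta H_z\qquad\text{for }\theta\in W'.\tag{12}$$
On $[0,T)$ we have $|\tilde\gamma-\gamma|\le C\eta H_z$, so $\tilde\gamma$ lies in $K^{\kappa/4}$ by (8).

On $(0,T)$, the defect rate of $\tilde\gamma$ is $|D\Phi_\theta(y)\dot y|\le(1+C\eta)|A_\theta^{-1}\dot y|$, where
$$|A_\theta^{-1}\dot y|=\frac dT\,\frac{|(SA_\theta)^T\xi|}{\nu_\theta^2}\le\frac{d\,\ell}{T\nu_\theta}.$$
The jump at $T$ and the remaining defect within $2\tau$ of $W'$ total at most $C\varepsilon H_z$ by (7). Using $\tau\le1/100$, (7) and (11), we obtain for the path $\tilde\gamma$
$$D(\theta)\le\frac{d\,\ell}{T\nu_\theta}\le C\eta H_z\ \text{ for }\theta\in W',\qquad D(\theta)\le\varepsilon H(\gamma(\theta))\ \text{ for }\theta\notin W.\tag{13}$$

*Step 5: isolation.* On $W$, (12) gives $h_0(\tilde\gamma)\ge H_z/2$. Hence (13) implies $D\le\alpha h_0(\tilde\gamma)$ everywhere. Now let $\theta,u$ have time distance at least $\tau$, and put $\Delta=|\tilde\gamma(\theta)-\tilde\gamma(u)|$. We must show that $D(\theta)$ and $D(u)$ are at most $\alpha\Delta$. Up to symmetry there are three cases.

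(a) If $\theta,u\notin W$, the claim follows from (9) and (13).

(b) If $\theta\in W$ and $u\in W'$, then (10) gives $|\Phi_\theta z-\Phi_uz|\ge\beta H_z/C$. By (12), $\Delta\ge(\beta/C-C\eta)H_z$, and the claim follows from (13) for small $\eta$.

(c) Let $\theta\in W$ and $u\in(T+3\tau,p-3\tau)$. Then $u-\theta\in[\tau,p-\tau]$. Put $y'=\gamma(u-\theta)$ and $\Gamma=|\Phi_\theta y'-\Phi_\theta y(\theta)|$. We claim that
$$\Gamma\ge\frac{\ell}{8\nu_\theta}.\tag{14}$$
Otherwise, the segment from $\Phi_\theta y'$ to $\Phi_\theta y(\theta)$ lies within $C\eta H_z$ of $\Phi_\theta z$. On this segment $\|S\,D\Phi_{-\theta}\|\le\nu_\theta+C\eta\le2\nu_\theta$. This gives $|y'-y(\theta)|_S<\ell/4$, contrary to (11).

By (11) and (14), $H_z\le C\Gamma/\eta$. Hence $H(y')\le2H_z+C\Gamma\le C\Gamma/\eta$. Now (7) and (12) yield
$$\Delta\ge\Gamma-C\varepsilon\,(H(y')+H_z)\ge\Gamma/2 .$$
By (13) and (14), $D(\theta)\le16d\Delta/T=\alpha\Delta$. Finally, (7) with base time $u-\theta$ gives $D(u)\le\varepsilon H(y')\le C\varepsilon\Delta/\eta\le\alpha\Delta$.

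Thus $\tilde\gamma$ is α-isolated. ∎

The factor $\nu_\theta$ cancels between (13) and (14). This is why $T$ can be fixed in advance, however strongly the flow distorts distances during that time.

## V. OPTIMALITY OF LYAPUNOV-BASED QUALITY ASSESSMENT

### A. From Performance to a Lyapunov Function

Theorem 1 shows that informative data leaves no near returns. The remaining ε-solutions are isolated, and therefore close to true solutions. This lets us construct a Lyapunov function by penalizing defects and smoothing, in the spirit of [17], [18].

**Theorem 2.** Let Assumptions 1 and 3 hold, and let $T,\varepsilon$ be as in Section IV. Suppose (1) solves $(K^\kappa,P^\kappa,Q^\kappa)$ for every $\delta\in\mathcal E(\sigma)$. Then $(K,P,Q)$ has a smooth Lyapunov function with
$$\nabla V\cdot F+\varepsilon h_{4T}|\nabla V|<0\qquad\text{on }K.\tag{15}$$

*Proof.* By Theorem 1, every ε-solution satisfies $|\gamma(s)-\gamma(t)|>\eta H(\gamma(t))$ for $|s-t|\ge\tau$. Since $K$ is compact and $\min_KH>0$, all ε-solutions have duration less than some $t^*<\infty$.

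By (7), $D(t)\le\varepsilon H(\gamma(t))$, so ε-solutions are α-isolated. Each is therefore followed within distance $\kappa v(\gamma(t))$ by a solution of (1) with $\delta\in\mathcal E(\sigma)$. This follows from Lemma 4 for durations at least $\tau$, and from (7), (8) with $\delta=0$ for shorter ones. Hence no ε-solution runs from $P$ to $Q$.

For an arbitrary absolutely continuous curve $\gamma$ in $\mathbb R^d$ with duration $t_\gamma\ge0$, define
$$\mathcal C(\gamma)=\int_0^{t_\gamma}\Big[\big(|\dot\gamma-F(\gamma)|-\varepsilon h_{4T}(\gamma)\big)_++\operatorname{dist}(\gamma,K)\Big]dt .$$
Consider curves $\gamma_k$ of bounded duration that pass within distance one of $K$ and have $\mathcal C(\gamma_k)\to0$. By Gronwall's inequality they are uniformly bounded, and $|\gamma_k(t)-\gamma_k(s)|\le C'|t-s|+\mathcal C(\gamma_k)$ for some $C'$. After constant extension to a common interval, a subsequence converges uniformly, and its durations converge. The limit satisfies
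$$\Big|\gamma(t)-\gamma(s)-\int_s^tF(\gamma)\Big|\le\varepsilon\int_s^th_{4T}(\gamma),$$
and it lies in $K$ if its duration is positive or it starts in $K$. It is then an ε-solution.

Consequently, the infimum $c_1$ of $\mathcal C$ over curves of duration $t^*$ is positive. Cutting a curve into pieces of this duration gives
$$t_\gamma\le t^*\,(1+\mathcal C(\gamma)/c_1).\tag{16}$$
By (16) and the same compactness argument, the infimum $c_2\in(0,\infty]$ of $\mathcal C$ over curves from $P$ to $Q$ is positive as well. Put $\lambda=t^*/c_1+2t^*/c_2$ and
$$V_0(x)=\sup_{\gamma(0)=x}\big\{t_\gamma-\lambda\,\mathcal C(\gamma)+2t^*\,\mathbf 1_Q(\gamma(t_\gamma))\big\}.$$
Then $0\le V_0\le3t^*$, with $V_0\le t^*$ on $P$ and $V_0\ge2t^*$ on $Q$.

Concatenation gives $V_0(x)\ge t_\gamma-\lambda\mathcal C(\gamma)+V_0(y)$ for every curve from $x$ to $y$. Segments traversed arbitrarily fast show that $V_0$ is $\lambda$-Lipschitz. Short segments with a velocity within $\varepsilon h_{4T}(x)$ of $F(x)$ show that
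$$\nabla V_0\cdot F+\varepsilon h_{4T}|\nabla V_0|\le-1+\lambda\operatorname{dist}(\cdot,K)$$
wherever $V_0$ is differentiable. The left side is convex in the gradient, the gradient is bounded, and $F,h_{4T}$ are Lipschitz. A sufficiently fine mollification $V$ of $V_0$ therefore satisfies (15) and remains strictly smaller on $P$ than on $Q$. ∎

Since $\sigma$ is arbitrary here, Theorem 2 also applies directly to a GP error bound as in [1], [2]. It suffices to take for $L\sigma$ any positive $L$-Lipschitz minorant of that bound.

### B. The Required Amount of Data

We define
$$I=\inf_{V,h}\int_{K^\kappa}\Psi(h)\,dx,\qquad J=\int_{K^\kappa}\Psi(v)\,dx .$$
The infimum runs over Lyapunov functions $V$ for $(K,P,Q)$ and 1-Lipschitz functions $h:K^\kappa\to(0,\infty)$ such that $h\le v$ on $K^\kappa$ and $h\le\bar\phi_V$ on $K$. Neither quantity involves a data set. If $K=\{r\le|x|\le R\}$ and $|F(x)|\ge c|x|$ on $K$, then $J=O(\log(1/r)+\omega^2/r^2)$ as $r\to0$.

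**Theorem 3.** Under Assumptions 1–3, there is a constant $C$, depending only on $n,m,\Lambda,L,\kappa$, such that
$$N^*\le N^\rho\le C\,I,\qquad J\le I\le C\,(N_\kappa^*+J).$$
If $N^*_\kappa<\infty$, there is a smooth Lyapunov function for which the ρ-gap rule stops after at most $C(N_\kappa^*+J)$ samples, however it chooses its points.

*Proof.* Let $(V,h)$ be admissible in the definition of $I$. Every point chosen by the ρ-gap rule has $\sigma\ge\bar\phi_V\ge h$. By Lemma 2, the rule stops after at most $C\int_{K^\kappa}\Psi(h)\,dx$ samples, and then $\rho_V<0$ on $K$. This proves $N^\rho\le CI$. The bound $J\le I$ follows from $h\le v$.

Now take a data set of size $N^*_\kappa<\infty$ that is informative for $(K^\kappa,P^\kappa,Q^\kappa)$. Let $V$ be given by Theorem 2, and put
$$h=c\,h_{4T},\qquad c=\min\{\varepsilon/L,\ e^{-4\Lambda T}/(2\Lambda)\}.$$
Then $h$ is 1-Lipschitz, $0<h\le v$ on $K^\kappa$, and
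$$\nabla V\cdot F+Lh|\nabla V|<0\ \text{ on }K,\qquad\int_{K^\kappa}\Psi(h)\,dx\le C(N_\kappa^*+J),\tag{17}$$
by (15) and Lemma 1. In particular, $(V,h)$ is admissible. This proves the remaining claims. ∎

Every pair $(V,h)$ that attains $I$ within a constant factor gives the same guarantee. Up to the margin and the term $J$, its density $\Psi(h)$ is thus an order-optimal distribution of training data. Since $C$ is uniform in $F$, the bounds may also be minimized over any family of nominal closed loops that satisfy the assumptions with the same $\Lambda$.

The inequality in (17) involves the full gradient of $V$. This limits the number of samples that structural knowledge about the model error can save.

**Corollary 1.** Let Assumptions 1–3 hold, let $N_\kappa^*<\infty$, and let $L'>0$. There is a data set of size at most $C'(N_\kappa^*+J)$ such that no absolutely continuous curve with $|\dot x-F(x)|\le L'\sigma(x)$ stays in $K$ forever or runs from $P$ to $Q$ inside $K$. The constant $C'$ depends only on $n,m,\Lambda,L,\kappa,L'$.

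*Proof.* Take $(V,h)$ from (17) and put $h'=h\min\{1,L/L'\}$. Add samples at points of $K$ with $\sigma\ge h'$ until none remain. Lemma 2 bounds their number. By (17), $V$ decreases at a uniform rate along all the stated curves in $K$. ∎

Thus, beyond $J$ and the margin, only a constant factor is gained from knowing that the error is time-invariant, enters through the input channel, and has Lipschitz constant $L$ rather than $L'$.

Theorem 3 also gives lower bounds for all data sets through calculations with Lyapunov functions alone. For example, weak dissipation is expensive however complicated the flow is.

**Corollary 2.** Let Assumptions 1–3 hold with $d\ge2$ and $K=\{1\le|x|\le2\}$, and let $P,Q$ be the inner and outer boundary spheres. If $\operatorname{div}F\ge-\zeta$ for $|x|\le2$, where $0<\zeta\le1/2$, then
$$N_\kappa^*+J\ge c\,\zeta^{1-d}(1+\omega^2/\zeta^2),$$
with $c>0$ depending only on $n,m,\Lambda,L,\kappa$.

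*Proof.* Assume $N^*_\kappa<\infty$ and take $(V,h)$ from (17). Let $\Sigma\subset K$ be a level set of $V$ at a value strictly between $\max_PV$ and $\min_QV$. Since $\nabla V\ne0$ on $K$, it is a smooth compact hypersurface. It bounds the union of the unit ball and the corresponding sublevel set in $K$. The divergence theorem and (17) give
$$L\int_\Sigma h\le-\int_\Sigma F\cdot\frac{\nabla V}{|\nabla V|}\le C\zeta .$$
Every ray from the origin meets $\Sigma$, and radial projection from $K$ onto the unit sphere does not increase area. By Markov's inequality, at least half of the rays meet $\Sigma$ at a point with $h\le C\zeta$. Since $h$ is 1-Lipschitz, each such ray contains a segment of length $\zeta$ in $K$ on which $h\le(C+1)\zeta$. Hence $\int_K\Psi(h)\,dx\ge c\,\zeta\Psi(\zeta)$, and (17) completes the proof. ∎

## VI. EXAMPLES

Both examples have $n=2$, $m=1$, $\Lambda=2$, $\kappa=1/4$ and $P=Q=\emptyset$. We take $K=\{r\le|x|\le1\}$ with $r\le1/8$.

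### A. A Lightly Damped Closed Loop

Let $\psi(x)=-x_1-\zeta x_2$. We show that, for all sufficiently small $\zeta>0$,
$$N^*\asymp N^\rho\asymp\frac{\log(1/r)}{\zeta^2}+\frac{\omega^2}{\zeta^4r^2},\tag{18}$$
where the constants and the threshold for $\zeta$ depend only on $L$. The right side is of order $\int_K\Psi(\zeta|x|)\,dx$.

The function $V=x_1^2+\zeta x_1x_2+x_2^2$ satisfies $\nabla V\cdot F=-\zeta V$, so $\bar\phi_V\ge\zeta|x|/(6L)$. Since $v\ge|x|/2$ on $K^\kappa$, the function $h=c\zeta|x|$ is admissible for small $c$. Theorem 3 gives the upper bound.

For the lower bound, take an informative data set and apply Theorem 2 to $K'=\{2r\le|x|\le1/2\}$, for which $(K')^\kappa\subset K$. The circular orbits of the undamped oscillator have defect rate at most $\zeta|x|$. No function decreases around a whole circle. By (15), every such circle in $K'$ therefore contains a point $y$ with $\varepsilon h_{4T}(y)\le\zeta|y|$.

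Each point $x$ of that circle satisfies $|\Phi_tx-y|\le C\zeta|x|$ for some $t\in[0,2\pi]$. By (4), $h_{4T+2\pi}(x)\le C\zeta|x|$ on $K'$. Lemma 1 gives
$$\int_{K'}\Psi(\zeta|x|)\,dx\le CN+C\int_{K'}\Psi(v)\,dx.$$
The last term is at most $C\zeta^2$ times the left side and can be absorbed. This proves (18). In this example neither $J$ nor the margin affects the order, and the quadratic Lyapunov function already yields an order-optimal data set.

### B. The Additive Term Is Necessary

Let $\omega=0$ and $\psi(x)=-2Lx_1-2Lx_2$ for a small fixed $L$, and take a single sample at the origin. For every $\delta\in\mathcal E(\sigma)$, the origin is the only equilibrium of (1), and the divergence is at most $-L$ almost everywhere. The flow contracts area, so there are no closed orbits. By the Poincaré–Bendixson theorem, no solution stays in $K^\kappa$. Hence $N_\kappa^*=1$ for every $r$.

Now replace $\delta$ by the disturbance $w=\frac12\theta L|x_1|\operatorname{sign}x_2$ with $\theta\in[0,1]$. In the time variable $t\sqrt L$, the dynamics is
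$$x_1''=-2x_1-2\sqrt L\,x_1'+\tfrac\theta2|x_1|\operatorname{sign}x_1'.$$
Solutions rotate around the origin, and each revolution multiplies their amplitude by a factor that is continuous in $\theta$ and $L$. This factor is below one for $\theta=0$. It exceeds one for $\theta=1$ and small $L$, since $2x_1^2+(x_1')^2$ grows when $L=0$. Some $\theta\in(0,1)$ thus gives a closed orbit, and all its positive multiples are closed orbits as well.

If $\rho_V<0$ on $K$, each of these orbits in $K$ must contain a point with $L\phi_1(x)<|w|\le L|x|/2$, because otherwise $V$ would decrease around it. There is then a sample whose norm is comparable to the size of the orbit. Therefore $N^\rho\ge c\log(1/r)$ as $r\to0$, which is the order of $J$.

## VII. CONCLUSION

This paper shows that the Lyapunov-based assessment of training data describes the needs of the closed loop itself. For time-invariant closed loops with bounded, Lipschitz Jacobian, Lipschitz model errors, and tasks that require leaving a compact set, a suitable ρ-gap uses the minimal number of samples up to a constant factor, a fixed margin and the term $J$. The constant obtained from the proof is large, so the result describes scaling rather than numerical sample sizes. Time-varying references, safety on sets with recurrent motion, smoother error classes, and the efficient computation of a near-optimal Lyapunov function are not covered and are left for future work.

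## REFERENCES

[1] A. Lederer, A. Capone, J. Umlauft, and S. Hirche, "How training data impacts performance in learning-based control," *IEEE Control Systems Letters*, vol. 5, 2021. arXiv:2005.12062.

[2] A. Lederer, J. Umlauft, and S. Hirche, "Uniform error bounds for Gaussian process regression with application to safe control," *NeurIPS*, 2019.

[3] A. Lederer, A. Capone, T. Beckers, J. Umlauft, and S. Hirche, "The impact of data on the stability of learning-based control," *L4DC*, 2021. arXiv:2011.10596.

[4] A. Lederer, J. Umlauft, and S. Hirche, "Episodic Gaussian process-based learning control with vanishing tracking errors," arXiv:2307.04415, 2023.

[5] C. Hsieh, M. Waga, and K. Suenaga, "Certifying Lyapunov stability of black-box nonlinear systems via counterexample guided synthesis," arXiv:2503.00431, 2025.

[6] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Transactions on Automatic Control*, vol. 65, 2020.

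[7] A. Koochakzadeh and J. G. Makin, "Sharp sample complexity for Lyapunov-based control of unknown systems," arXiv:2612.00518, 2026.

[8] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity," arXiv:2607.18606, 2026.

[9] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," *NeurIPS*, 2021. arXiv:2102.01977.

[10] C. C. Pugh, "The closing lemma," *American Journal of Mathematics*, vol. 89, 1967.

[11] C. Bonatti and S. Crovisier, "Récurrence et généricité," *Inventiones Mathematicae*, vol. 158, 2004.

[12] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Annals of Statistics*, vol. 15, 1987.

[13] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences*, vol. 65, 2002.

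[14] V. Koltchinskii, L. Sakhanenko, and S. Cai, "Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: Nonparametric kernel estimation and hypotheses testing," *Annals of Statistics*, vol. 35, 2007.

[15] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, vol. 38, 1985.

[16] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, 1934.

[17] F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *Journal of Differential Equations*, vol. 149, 1998.

[18] A. Fathi and P. Pageault, "Aubry–Mather theory for homeomorphisms," *Ergodic Theory and Dynamical Systems*, vol. 35, 2015.
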